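\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remarks}{Remarks}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Ho}{\mathrm{Ho}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{The Handover Complexity of Fair User Association and Wireless Scheduling with Rate Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
User association is run on a slower time scale than rate adaptation because handovers are expensive. We ask how many handovers are needed to keep throughput near its optimum while every user holds its prescribed share of service at all times. For an arbitrary set of feasible schedules, we show that each instance with a unique optimal allocation has one of three types. Over a known horizon of $K$ frames, a scheduler that knows the channel statistics and may lose $R$ in throughput and fairness needs $\Theta(1)$, $\Theta(\log(K/R))$, or $\Theta((K/R)^{1/\kappa})$ handovers. The integer $\kappa$ is given by a finite geometric recursion, and every positive integer occurs under pairwise interference. We then develop one algorithm that learns the associations and rates online. It attains the last two orders for $\log K\leq R\leq K^{1-\Omega(1)}$, uses $O(\log\log K)$ handovers in the first case, and has zero fairness violation on every sample path after a constant number of frames. For almost every share vector and channel, both its regret and its number of handovers are $O(\log K)$. When each access point serves one user at a time, we identify the exceptional share vectors by a subset-sum condition.
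\end{abstract}

\begin{IEEEkeywords}
User Association, Handover, Fairness, Rate Adaptation, Regret, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
In a network with several access points (APs), a controller decides where each user is attached, who transmits, and at which rate. A rate can be changed in every slot, whereas a change of association interrupts the connection. Wu, Zeng, and Li \cite{wu2026} capture this asymmetry by freezing the schedule over frames of $T$ slots and adapting rates within each frame. Their OUTTA algorithm combines virtual queues with Upper Confidence Bound (UCB) estimates. It has $O(\sqrt{K\log K})$ regret over $K$ frames and, after a transient, gives each user its prescribed share in expectation. The frame is its only means of limiting handovers, and the schedule may change in every frame. The trade-off with handover cost that motivates the model is not quantified.

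Results on switching in Multi-Armed Bandits (MAB) do not settle this trade-off. Learning alone needs very few switches \cite{cesa2013,simchi2019}, and so do resource constraints on the whole horizon \cite{simchi2019b}. Fairness at all times is different, because users have to keep taking turns. A turn can be long only if the waiting users have already been served ahead of their shares. Advance service to a weak user costs throughput unless it can be withheld later. The question is therefore how quickly a network can build up such a surplus and spend it again without loss.

The answer depends on the shares in an unexpected way. Take the model of \cite{wu2026} with four users and two APs, each serving one user at a time. If every user is promised a share of $1/3$, then on some channels $O(\sqrt{K\log K})$ regret requires $\Omega(\sqrt{K/\log K})$ handovers, even with known statistics. If the promise is \emph{raised} to $0.34$, then $O(\log K)$ handovers suffice on all channels, even with unknown statistics.

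In this paper, we resolve the question for arbitrary interference constraints. Our contributions are as follows:
\begin{itemize}
\item We introduce the \emph{handover degree} of an allocation. We prove that the number of handovers needed for a loss of $R$ is bounded, logarithmic in $K/R$, or of order $(K/R)^{1/\kappa}$, where $\kappa$ is the degree. No other growth rate is possible (cf. Section~\ref{sec:limit}).

\item We develop a learning algorithm that matches the logarithmic and polynomial bounds instance by instance, and needs $O(\log\log K)$ handovers in the bounded case. It retains $O(\sqrt{K\log K})$ worst-case regret and is fair on every sample path (cf. Section~\ref{sec:alg}).

\item We show that polynomial growth is confined to share vectors on finitely many hyperplanes, identify these vectors for APs that serve one user each, and construct networks of every degree (cf. Section~\ref{sec:examples}).
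\end{itemize}

\emph{Note on Notation}: Vectors are bold and sets are calligraphic. Vector inequalities and the positive and negative parts $(\cdot)^{\pm}$ are componentwise, and $\|\cdot\|$ is the $l_\infty$ norm. The constants $c,C>0$ and those in $O(\cdot)$ may change from line to line. They depend on the network, the shares, the rates, and $T$, but not on $K$ or the channel statistics $\bs\mu$. A subscript, as in $O_\mu(\cdot)$, also allows dependence on $\bs\mu$.

\section{Related Work}
We review two related areas and then credit the ideas behind our proofs.

\subsection{Rate Adaptation and MAB with Switching Costs}
Rate selection on one link was formulated as an MAB problem in \cite{combes2013}. As in \cite{wu2026}, we use UCB indices \cite{auer2002} for this layer. Without constraints, $O(\log\log K)$ switches suffice for nearly minimax regret \cite{cesa2013}, and the effect of a switching budget is characterized in \cite{simchi2019}. The work \cite{simchi2019b} adds knapsack constraints on total consumption. Handover-aware learning has been studied in \cite{sun2017,kalntis2025}. These works do not require a minimum share at all times, which is what forces the handovers in our lower bounds.

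\subsection{Wireless Scheduling with Fairness Constraints}
Virtual queues were combined with UCB estimates in \cite{li2019,liu2021}, and a low-complexity version appears in \cite{wu2025}. Fairness in every round, with one arm pulled at a time, was obtained in \cite{patil2019}. These algorithms may switch in every round. The work \cite{krishnasamy2018} includes switching costs in a long-run average objective for queue scheduling. Closest to our problem, Steiger et al.\ \cite{steiger2023} use a block-based algorithm to obtain sublinear regret, including switching costs, with vanishing constraint violation. To our knowledge, the optimal number of handovers under fairness at all times has not been determined, even for known statistics.

Our fluid model is a constant-rate multi-mode system in the sense of \cite{alur2012}. The recursion defining the degree and the nested cycles attaining it are inspired by results on vector addition systems, whose termination time is polynomial of integer degree or at least exponential \cite{leroux2018,zuleger2020}. The forward and backward supports in Appendix~\ref{app:lower} follow the reachability analysis of continuous Petri nets \cite{fraca2015}. Our quantity is different: it counts mode changes in a trajectory with a prescribed average. We prove what we need directly. The growing round lengths in our algorithm are taken from \cite{auer2002,cesa2013}.

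\section{System Model}
We follow \cite{wu2026}. There are $N$ users, $L$ APs, and $K\geq16$ frames of $T$ slots. The controller knows $K$. A \emph{link} is a pair $e=(l,n)$. In frame $k$, the controller selects a schedule $\mb S(kT)$ from a set $\mc S\subseteq\{0,1\}^{L\times N}$. We assume only that no schedule connects a user to two APs.

In every slot, each active link selects one of the rates $0<r_1<\dots<r_M$ and observes whether its transmission succeeds. Channel outcomes are i.i.d.\ across slots, and rate $r_m$ succeeds on link $e$ with unknown probability $\mu_{e,m}$. Let $\theta_e\triangleq\max_m r_m\mu_{e,m}$. Every $\bs\theta\in[0,r_M]^{L\times N}$ arises from some $\bs\mu$.

User $n$ is promised a share $\lambda_n\in(0,1)$ of the frames. For $\mb v\in\conv\mc S$, define the \emph{surplus rate} and the \emph{fair region} by
\begin{align*}
a_n(\mb v)&\triangleq\textstyle\sum_{l}v_{l,n}-\lambda_n\in[-1,1],\\
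\mc P&\triangleq\{\mb v\in\conv\mc S:\mb a(\mb v)\geq\mb 0\}.
\end{align*}
As in \cite{wu2026}, we assume that some $\mb p^\circ\in\conv\mc S$ has $a_n(\mb p^\circ)\geq\delta>0$ for all $n$. Let $\mc X$ be the vertex set of $\mc P$, and let $\mb x^*\in\mc X$ maximize $\langle\bs\theta,\cdot\rangle$ over $\mc P$. This maximizer is unique for almost every $\bs\mu$. We use three performance measures.

\emph{Regret.} We define
\begin{align*}
\Reg\triangleq KT\langle\bs\theta,\mb x^*\rangle-\bE[\text{total throughput}].
\end{align*}
The benchmark of \cite{wu2026} raises every share by $\delta$. Ours is the exact optimum, which is at least as large.

\emph{Fairness.} The \emph{surplus} after $k$ frames is $\mb Z(k)\triangleq\sum_{j<k}\mb a(\mb S(jT))$, and
\begin{align*}
\Lag\triangleq\bE\Big[\max_{k\leq K}\|\mb Z(k)^-\|\Big].
\end{align*}
One may view $Z_n$ as a buffer that is filled by service and drained at rate $\lambda_n$. The cumulative fairness violation of \cite{wu2026} is $T\sum_n(\bE[Z_n(k)])^-\leq NT\,\Lag$. We take the expectation last, since otherwise one schedule drawn at random and kept forever would count as fair.

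\emph{Handovers.} We fix a finite family of subsets of $\mc S$, called \emph{configurations}, whose union is $\mc S$. In each frame the controller holds one configuration and selects a schedule from it. Two choices are of particular interest:
\begin{itemize}
\item Under the \emph{coupled rule} of \cite{wu2026}, a user is associated exactly when it is scheduled. Each configuration is a single schedule.
\item Under the \emph{persistent rule}, an idle user stays associated. There is one configuration for each map from users to APs, containing the schedules consistent with that map.
\end{itemize}
Let $B$ be one plus the number of configuration changes, and let $\Ho\triangleq\bE[B]$. Under both rules a change affects between $1$ and $N$ users, so $B$ has the order of the number of handovers.

\section{Handover Degree and Fundamental Limits}
\label{sec:limit}
In this section, we classify allocations and bound the number of handovers from below.

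A \emph{mode} is a convex combination of schedules from one configuration, that is, an average schedule that needs no handover. The set $\mc D_0$ of modes is a finite union of polytopes, and $\conv\mc D_0=\conv\mc S$. A \emph{plan} is a finite sequence of \emph{segments} $(\tau_j,\mb v_j)$, with real durations $\tau_j\geq0$ and modes $\mb v_j$. Its \emph{length} is $\sum_j\tau_j$ and its \emph{average} is $\sum_j\tau_j\mb v_j/\sum_j\tau_j$. Its \emph{surplus} starts at $\mb 0$ and moves with velocity $\mb a(\mb v_j)$ during segment $j$. For a set $\mc J$ of users, write
\begin{align*}
\mc D[\mc J]\triangleq\{\mb v\in\mc D: a_n(\mb v)=0,\ \forall n\in\mc J\}.
\end{align*}

\begin{definition}[Handover Degree]
\label{def:degree}
Let $\mb x\in\mc P$. For $i=0,1,\ldots$, as long as $\mb x\in\conv\mc D_i$, set
\begin{align*}
\mc F_i&\triangleq\text{the smallest face of $\conv\mc D_i$ containing $\mb x$},\\
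\mc J_i&\triangleq\{n: a_n(\mb v)=0,\ \forall\mb v\in\mc F_i\cap\mc P\},\\
\mc D_{i+1}&\triangleq(\mc D_i\cap\mc F_i)[\mc J_i].
\end{align*}
The \emph{degree} $\kappa(\mb x)$ is the first $i$ with $\mb x\notin\conv\mc D_i$, and is $\infty$ if there is none.
\end{definition}

The face $\mc F_i$ contains the modes that can take part in an average equal to $\mb x$. The users in $\mc J_i$ cannot be served ahead by a fair mixture of these modes. A mode can be held for much longer than their buffers only if it leaves those buffers unchanged, and $\mc D_{i+1}$ keeps exactly such modes.

We will use the standard facts that $\mb x$ lies in the relative interior of $\mc F_i$ and that $\mc F_i=\conv(\mc D_i\cap\mc F_i)$. The sets $\mc F_i$ decrease, so the sets $\mc J_i$ increase. Put $\mc J_{-1}=\emptyset$. If $\mc J_i=\mc J_{i-1}$, then $\mc D_{i+1}=\mc D_i\cap\mc F_i$ and $\mc F_{i+1}=\mc F_i$, so the recursion becomes stationary. Hence $\kappa(\mb x)=\infty$ if and only if $\mc J_i=\mc J_{i-1}$ for some $i$. Otherwise, $1\leq\kappa(\mb x)\leq N$.

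\begin{definition}[Types]
A point $\mb x\in\mc P$ has \emph{bounded type} if some plan of positive length has average $\mb x$ and nonnegative surplus throughout. It has \emph{polynomial type} if $\kappa(\mb x)<\infty$. Otherwise it has \emph{logarithmic type}.
\end{definition}

The first two types exclude each other by Lemma~\ref{lem:length} in Appendix~\ref{app:lower}.

\begin{proposition}[Handover Lower Bound]
\label{prop:lower}
Suppose that $\mb x^*$ is the unique optimum. Consider any policy, possibly randomized and with knowledge of $\bs\mu$, and let $R\triangleq1+\Reg^++\Lag$. Then
\begin{align*}
\Ho\geq
\begin{cases}
c_\mu\log(K/R), & \text{for logarithmic type},\\
c_\mu(K/R)^{1/\kappa(\mb x^*)}, & \text{for polynomial type}.
\end{cases}
\end{align*}
\end{proposition}
\begin{IEEEproof}
A typical sample path is a plan that misses the average $\mb x^*$ and nonnegativity by $O_\mu(R)$ in total. We project its modes onto $\mc D_1,\mc D_2,\ldots$ in turn. Each projection multiplies the error by $O(B)$, and after $\kappa(\mb x^*)$ projections the error must be of order $K$. A second recursion, which loses a factor $C^B$ per step, gives the logarithmic bound. Appendix~\ref{app:lower} contains the details.
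\end{IEEEproof}

\section{Algorithm Design and Performance Analysis}
\label{sec:alg}
We first construct plans that match Proposition~\ref{prop:lower}, and then select among them by optimism.

Given a point $\mb p$ with a fixed representation $\sum_j\alpha_j\mb v_j$ as a convex combination of modes, the \emph{cycle} $[\mb p;\tau]$ is the plan with segments $(\alpha_j\tau,\mb v_j)$. It changes the surplus by $\tau\mb a(\mb p)$. While it runs, no user's surplus moves by more than $\tau$.

\begin{lemma}
\label{lem:plans}
There is $\epsilon\in(0,\delta/2]$ such that the following holds for every $\mb x\in\mc X$.

(a) If $\kappa(\mb x)<\infty$, then for all $d\geq s>0$ there is a plan with length $d$, average $\mb x$, and $O((d/s)^{1/\kappa(\mb x)})$ segments, in which no surplus falls below $-s$.

(b) If $\kappa(\mb x)=\infty$, there are $\mb p,\mb q\in\conv\mc S$ with $\mb p+\mb q=2\mb x$ and $\mb p\geq\mb x/2$ that have the following property. Whenever $s\geq0$ and $\tau_j\leq\epsilon(s+\tau_1+\dots+\tau_{j-1})$ for $j=1,\ldots,h$, the surplus of
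\begin{align*}
[\mb p;\tau_1]\cdots[\mb p;\tau_h]\,[\mb q;\tau_h]\cdots[\mb q;\tau_1]
\end{align*}
is at least $-s$ throughout and is nonnegative at the end of every cycle.
\end{lemma}

The proof is in Appendix~\ref{app:plans}. The $\mb p$-cycles serve users ahead, and the $\mb q$-cycles take the advance back.

\emph{Running a plan.} Let $A$ be the number of pairs consisting of a configuration and one of its schedules. Each pair has a clock, which starts at zero and is never reset. During a segment, the clocks of its configuration advance at speeds equal to the weights of the schedules in its mode. Whenever a clock reaches a positive integer, one frame of its pair is played. A plan of length $K$ leaves fewer than $A$ frames unused, and we fill them with one fixed schedule. Every frame count stays within $1$ of its clock. Hence the actual surpluses and link counts differ from those of the plan by at most $2A$, and $B$ is at most the number of segments plus one.

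\begin{remarks}
Proposition~\ref{prop:lower} is therefore tight when $\bs\mu$ is known. For $1\leq R\leq K/2$, Lemma~\ref{lem:plans} with $s=R$ gives regret $O(1)$ and lag $O(R)$, using $O((K/R)^{1/\kappa})$ or $O(\log(K/R))$ handovers. For bounded type, scaling one fixed plan makes all three measures $O(1)$.
\end{remarks}

\emph{Learning.} Let $\overline\mu_{e,m}(h)$ be the mean of the first $h$ outcomes of rate $r_m$ on link $e$, and let $H_{e,m}$ be the number of outcomes observed so far. We use the nonincreasing indices
\begin{align*}
w_{e,m}&\triangleq\min\bigg\{1,\min_{1\leq h\leq H_{e,m}}\Big(\overline\mu_{e,m}(h)+\sqrt{\tfrac{\log(KT)}{h}}\Big)\bigg\},\\
\omega_e&\triangleq\max_m r_mw_{e,m},
\end{align*}
with $w_{e,m}=1$ when $H_{e,m}=0$.

Restarting the plan of Lemma~\ref{lem:plans}(b) after each update of the estimates would cost up to $\log K$ handovers per update. Algorithm~\ref{alg:salsa} avoids this by running the $\mb p$-cycles at once and postponing all $\mb q$-cycles to the end of the horizon. Temporary deficits are covered by a reserve, which is built from $\mb p^\circ$ only when it is needed.

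\begin{algorithm}[t]
\caption{\underline{S}erve-\underline{A}head \underline{L}earning, \underline{S}cheduling and \underline{A}ssociation (SALSA) Algorithm}
\label{alg:salsa}
The parameters are $b_1,\ldots,b_N\in[\log K,K]$. Start with unassigned time $U=K$, reserve time $W=0$, counters $\Lambda_{\mb x}=\log K$ for $\mb x\in\mc X$, and an empty stack. While $U>0$, repeat:

\smallskip
1) Select $\mb x\in\argmax_{\mb v\in\mc X}\langle\bs\omega,\mb v\rangle$. If $\mb x$ has bounded type, set
\begin{align*}
d=\min\{\Lambda_{\mb x}^2/\log K,\ \sqrt{K\Lambda_{\mb x}},\ U\}.
\end{align*}
Otherwise set $d=\min\{\epsilon\Lambda_{\mb x},U\}$. Set $s=\min\{d,b_{\kappa(\mb x)}\}$ if $\mb x$ has polynomial type, and $s=\log K$ otherwise.

\smallskip
2) If $\epsilon(W-1)<2A+s$, run the \emph{reserve cycle} $[\mb p^\circ;\tau]$ with $\tau=\min\{\epsilon(W+1),U\}$. Add $\tau$ to $W$ and subtract it from $U$.

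\smallskip
3) If the test in Step 2 fails, perform a \emph{round} for $\mb x$ according to its type:
\begin{itemize}
\item bounded: run its defining plan, scaled to length $d$;
\item polynomial: run the plan of Lemma~\ref{lem:plans}(a);
\item logarithmic: run $[\mb p;d/2]$ from Lemma~\ref{lem:plans}(b) and push $[\mb q;d/2]$ onto the stack.
\end{itemize}
Then add $d$ to $\Lambda_{\mb x}$ and subtract it from $U$.

\smallskip
Once $U=0$, pop and run the stacked cycles. In every slot, each active link $e$ uses a rate maximizing $r_mw_{e,m}$.
\end{algorithm}

We begin the analysis with fairness.

\begin{proposition}[Sample-Path Fairness]
\label{prop:fair}
There is a constant $k_0$, independent of $K$, $\bs\mu$, and the parameters $b_1,\ldots,b_N$, such that every sample path of SALSA satisfies $Z_n(k)\geq-(2A+1)$ for all $n$ and $k$, and $\mb Z(k)\geq\mb 0$ for $k_0\leq k\leq K$.
\end{proposition}
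\begin{IEEEproof}
The surplus is a sum of one contribution per vertex and one from the reserve. At most one vertex has a negative contribution at any moment, and Step 2 makes the reserve large enough to cover it. See Appendix~\ref{app:fair}.
\end{IEEEproof}

Next, we bound the regret and the number of handovers.

\begin{proposition}[Regret and Handovers]
\label{prop:upper}
For every $\bs\mu$, SALSA has
\begin{align*}
\Reg=O\Big(\sqrt{K\log K}+\max_{i}b_i\Big).
\end{align*}
If $\mb x^*$ is the unique optimum and $\kappa=\kappa(\mb x^*)$, it also satisfies the following bounds, each up to a factor $O_\mu(1)$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Type of $\mb x^*$ & $\Reg$ & $\Ho$\\
\hline
bounded & $\log K$ & $\log\log K$\\
logarithmic & $\log K$ & $\log K$\\
polynomial & $b_\kappa$ & $(K/b_\kappa)^{1/\kappa}+\log K$\\
\hline
\end{tabular}
\end{center}
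If no vertex has polynomial type, then for every $\bs\mu$ we have $\Reg=O(\sqrt{K\log K})$, and $B=O(\log K)$ on every sample path.
\end{proposition}
\begin{IEEEproof}
A round of length $d$, together with its postponed part, has average exactly $\mb x$. The part run immediately gives each link $e$ at least $x_ed/4$ units of time. The vertices can therefore be analyzed like the arms of a bandit. See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{remarks}
Suppose that each handover has a fixed price, so that the total cost has the order of $\Reg^++\Lag+\Ho$. Choose $b_i=\max\{\log K,K^{1/(i+1)}\}$. Then SALSA has $O(\sqrt{K\log K})$ worst-case regret. Its total cost is $O_\mu(\log K)$ for logarithmic type and $O_\mu(K^{1/(\kappa+1)})$ for degree $\kappa$. Minimizing the bounds of Proposition~\ref{prop:lower} plus $R$ over $R$ shows that both orders are optimal, even among policies that know $\bs\mu$. The possible polynomial costs are thus $K^{1/2},K^{1/3},K^{1/4},\ldots$
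\end{remarks}

\begin{remarks}
Knowledge of the horizon cannot be dropped. Take the coupled rule, and suppose that fairness strictly lowers the optimal throughput. Then the multiplier in \eqref{eqn:dual} has $\nu_n>0$ for some $n$. If the lag and the regret at \emph{every} horizon $k\leq K$ are at most $R\geq1$, then \eqref{eqn:dual} gives $\bE|Z_n(k)|\leq C_\mu R$ for all $k$. Any $d$ frames without a handover move $Z_n$ by at least $d\min\{\lambda_n,1-\lambda_n\}$. By Markov's inequality, each window of $C'_\mu R$ frames contains a handover with probability at least $1/2$. Hence $\Ho\geq c_\mu K/R$.
\end{remarks}

\section{Handover Degrees of Specific Networks}
\label{sec:examples}
We now determine which types occur. We write $\lambda(\mc U)\triangleq\sum_{n\in\mc U}\lambda_n$.

\begin{proposition}[Generic and Exceptional Shares]
\label{prop:generic}

(a) For every $\mc S$, there are finitely many hyperplanes such that, if $\bs\lambda$ lies on none of them, no point of $\mc P$ has polynomial type.

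(b) Under the coupled rule, every degree is $1$ or $\infty$. If no schedule serves all users, then no point has bounded type.

(c) Take the coupled rule with $N>L$, and let $\mc S$ consist of all matchings between APs and users. Some $\bs\mu$ has a unique optimum of polynomial type if and only if a nonempty set $\mc U$ of users satisfies
\begin{align}
\label{eqn:subset}
\lambda(\mc U)\in\mathbb Z\quad\text{and}\quad\lambda(\mc U)+N-|\mc U|\geq L.
\end{align}
If no nonempty $\mc U$ has $\lambda(\mc U)\in\mathbb Z$, then every point of $\mc P$ has logarithmic type.
\end{proposition}
\begin{IEEEproof}
A finite degree requires $\mc J_0\neq\emptyset$, which places $\bs\lambda$ on the boundary of the set of shares that $\mc F_0$ can support. For matchings, this boundary is given by cuts in a flow network. See Appendix~\ref{app:generic}.
\end{IEEEproof}

\begin{remarks}
Part (c) gives the example in the Introduction. It also covers the network simulated in \cite{wu2026}, where $L=3$, $N=10$, and $\lambda_n=2.1n/55$. The subset sums are $21j/550$ with $1\leq j\leq55$, and none is an integer. In that network, $\Theta(\log K)$ handovers are necessary and sufficient for bounded lag and $O(\sqrt{K\log K})$ regret.

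An exceptional vector also affects its neighbors. Moving $\bs\lambda$ by $\gamma$ changes the lag and regret of a policy by $O(\gamma K)$. Within distance $\gamma$ of an instance of degree $\kappa$, Proposition~\ref{prop:lower} therefore forces at least $c_\mu\min\{K/R,1/\gamma\}^{1/\kappa}$ handovers.
\end{remarks}

When scheduling is free and only changes of AP are counted, all degrees appear.

\begin{proposition}[All Degrees Occur]
\label{prop:all}
For every integer $\kappa\geq1$, there is a network with $3\kappa$ users, the persistent rule, and pairwise link conflicts, in which an open set of channels $\bs\mu$ has a unique optimum of degree $\kappa$.
\end{proposition}
\begin{IEEEproof}
We chain $\kappa$ pairs of users. The total surplus of a pair can be changed without loss only by moving surplus back and forth within the preceding pair, at one handover per move. Each pair can then hold a buffer larger than that of its predecessor by a factor of order $B$. See Appendix~\ref{app:all}.
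\end{IEEEproof}

\section{Conclusion}
We determined the order of the number of handovers needed for fairness at all times and near-optimal throughput. It is bounded, logarithmic, or a $\kappa$-th root, and one learning algorithm attains the last two orders without knowing the channels. For bounded type, our bounds leave a gap between $1$ and $\log\log K$ for a learner. Our constants may be exponential in the network size, and we make no claim of polynomial running time. Finally, fairness here is cumulative, as in \cite{wu2026}, so a user with a large surplus may wait a long time for its next turn.

\appendices

\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}
Hoffman's bound \cite{hoffman1952} states that the distance from any $\mb v$ to a nonempty polyhedron $\{\mb u:G\mb u\leq\mb g\}$ is at most a constant times $\|(G\mb v-\mb g)^+\|$. We use the following consequence. Let $\mc D$ be a finite union of polytopes, let $\psi$ be an affine map, and let $\mc D'=\{\mb v\in\mc D:\psi(\mb v)\leq\mb 0\}$. Then
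\begin{align}
\label{eqn:hoffman}
\dist(\mb v,\mc D')\leq C\|\psi(\mb v)^+\|,\quad\forall\mb v\in\mc D,
\end{align}
where $C$ depends on $\mc D$ and $\psi$, and $\dist(\mb v,\emptyset)\triangleq1$. On a polytope that meets $\{\psi\leq\mb 0\}$, this is Hoffman's bound. On any other polytope, $\|\psi^+\|$ is bounded away from zero by compactness.

Fix $\mb x\in\mc P$. Constants in the next two lemmas may depend on $\mb x$ and on the sets involved, but not on the plan. For a plan with length $K$, average $\overline{\mb v}$, and surplus $\mb z(t)$, define the \emph{error}
\begin{align*}
E\triangleq K\|\overline{\mb v}-\mb x\|+\max_t\|\mb z(t)^-\|.
\end{align*}
Replacing each mode $\mb v_j$ by $\mb v_j'$ increases the error by at most $C\sum_j\tau_j\|\mb v_j-\mb v_j'\|$.

\begin{lemma}
\label{lem:project}
Consider a plan with $B$ segments, length $K$, error $E$, and modes in a finite union of polytopes $\mc D$.

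(a) If $\mb x\notin\conv\mc D$, then $K\leq CE$.

(b) Otherwise, let $\mc F$ be the smallest face of $\conv\mc D$ containing $\mb x$. Some plan with the same durations has modes in $\mc D\cap\mc F$ and error at most $CE$.

(c) Suppose that $|z_n(t)|\leq Y$ for all $t$ and all $n\in\mc J$. If $\mc D[\mc J]=\emptyset$, then $K\leq CBY$. Otherwise, some plan with the same durations has modes in $\mc D[\mc J]$ and error at most $E+CBY$.
\end{lemma}
\begin{IEEEproof}
Part (a) holds because $\overline{\mb v}\in\conv\mc D$. For (b), take an affine function $\psi$ that is nonnegative on $\conv\mc D$ and vanishes there exactly on $\mc F$. Then
\begin{align*}
\textstyle\sum_j\tau_j\psi(\mb v_j)=K(\psi(\overline{\mb v})-\psi(\mb x))\leq CE.
\end{align*}
Replace each mode by a nearest point of $\mc D\cap\mc F$ and apply \eqref{eqn:hoffman}. For (c), each segment has $\tau_j\|\mb a_{\mc J}(\mb v_j)\|\leq2Y$. Applying \eqref{eqn:hoffman} with $\psi=(\mb a_{\mc J},-\mb a_{\mc J})$ gives $\sum_j\tau_j\dist(\mb v_j,\mc D[\mc J])\leq CBY$. Both conclusions follow.
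\end{IEEEproof}

\begin{lemma}
\label{lem:length}
Consider a plan with $B$ segments, length $K$, and error $E$.

(a) If $\kappa=\kappa(\mb x)<\infty$, then $K\leq CB^\kappa E$. In particular, $\mb x$ does not have bounded type.

(b) If $\mb x$ does not have bounded type, then $K\leq C^BE$.
\end{lemma}
\begin{IEEEproof}
(a) Suppose that $i<\kappa$ and that the plan has modes in $\mc D_i$ and error $E_i$. By Lemma~\ref{lem:project}(b), we may take its modes in $\mc D_i\cap\mc F_i$, with error at most $CE_i$. The average $\overline{\mb v}_t$ over $[0,t]$ then lies in $\mc F_i$, and $\mb z(t)=t\,\mb a(\overline{\mb v}_t)$. Applying \eqref{eqn:hoffman} to $\mc F_i$ with $\psi=-\mb a$ gives
\begin{align*}
t\,\dist(\overline{\mb v}_t,\mc F_i\cap\mc P)\leq C\|\mb z(t)^-\|\leq CE_i.
\end{align*}
For $n\in\mc J_i$, the function $a_n$ vanishes on the nonempty set $\mc F_i\cap\mc P$. Hence $|z_n(t)|\leq CE_i$. By Lemma~\ref{lem:project}(c), either $K\leq CBE_i$, or we obtain a plan with modes in $\mc D_{i+1}$ and error $E_{i+1}\leq CBE_i$. Start from $E_0=E$. If the process reaches $i=\kappa$, Lemma~\ref{lem:project}(a) gives $K\leq CE_\kappa$. In all cases, $K\leq CB^\kappa E$.

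(b) We again shrink a set $\mc D$ of modes, starting from $\mc D_0$. If $\mb x\notin\conv\mc D$, we stop by Lemma~\ref{lem:project}(a). Otherwise, Lemma~\ref{lem:project}(b) lets us replace $\mc D$ by $\mc D\cap\mc F$, so that $\mb x$ is in the relative interior of $\conv\mc D$. Let $E$ denote the current error.

Consider trajectories that follow a plan with modes in $\mc D$ and stay nonnegative. Call $\mb z\geq\mb 0$ \emph{reachable} if such a trajectory leads from $\mb 0$ to $\mb z$. Call it \emph{spendable} if such a trajectory leads from $\mb z$ to $t\,\mb a(\mb x)$ for some $t\geq0$. Both classes are closed under addition, by running one plan after the other. Choose a reachable $\mb z'$ and a spendable $\mb z''$ of maximal support. Let $\mc J'$ and $\mc J''$ be their sets of zero coordinates, and let $\mc J=\mc J'\cup\mc J''$.

\emph{Step 1: the surpluses in $\mc J'$ are at most $C^BE$ in absolute value.} If $\mb v\in\mc D$ has $\mb a_{\mc J'}(\mb v)\geq\mb 0$, then $\mb z'+\eta\mb a(\mb v)$ is reachable for small $\eta>0$. Maximality forces $\mb a_{\mc J'}(\mb v)=\mb 0$. Thus \eqref{eqn:hoffman} with $\psi=-\mb a_{\mc J'}$ yields
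\begin{align*}
\|\mb a_{\mc J'}(\mb v)\|\leq C\|\mb a_{\mc J'}(\mb v)^-\|,\quad\forall\mb v\in\mc D.
\end{align*}
Let $Y_j$ be the norm of $\mb z_{\mc J'}$ after segment $j$. Segment $j$ lowers each of these coordinates by at most $Y_{j-1}+E$. Hence $Y_j\leq Y_{j-1}+C(Y_{j-1}+E)$, and $Y_0=0$ gives the claim.

\emph{Step 2: the same holds in $\mc J''$.} The vector $\mb a(\mb x)$ is spendable, so it vanishes on $\mc J''$. The final surplus $K\mb a(\overline{\mb v})$ therefore has norm at most $CE$ on $\mc J''$. If $\mb v\in\mc D$ has $\mb a_{\mc J''}(\mb v)\leq\mb 0$, then $\mb z''-\eta\mb a(\mb v)$ is spendable for small $\eta>0$, and so $\mb a_{\mc J''}(\mb v)=\mb 0$. By \eqref{eqn:hoffman}, $\|\mb a_{\mc J''}(\mb v)\|\leq C\|\mb a_{\mc J''}(\mb v)^+\|$ on $\mc D$. A segment raises a coordinate by at most its end value plus $E$. The recursion of Step 1 thus applies backward from the last segment.

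\emph{Step 3: $\mb a_{\mc J}$ is not identically zero on $\mc D$.} Suppose that it is. Let $\Pi'$ lead from $\mb 0$ to $\mb z'$, and let $\Pi''$ lead from $\mb z''$ to $t\,\mb a(\mb x)$. For large $d\geq t$, we insert a middle part between them so that the whole plan has length $d$ and average $\mb x$. The required average $\mb u$ of the middle part lies in the affine hull of $\mc D$ and tends to $\mb x$ as $d\to\infty$. Hence $\mb u\in\conv\mc D$ for large $d$.

The middle part leads from $\mb z'$ to $\mb z''+(d-t)\mb a(\mb x)$, and both vectors are positive outside $\mc J$. If it consists of sufficiently many equal $\mb u$-cycles with modes in $\mc D$, these coordinates stay positive. The coordinates in $\mc J$ remain zero. Finally, $\Pi''$ runs with the nonnegative offset $(d-t)\mb a(\mb x)$. The surplus is never negative, so $\mb x$ has bounded type, a contradiction.

By Steps 1 and 2 and Lemma~\ref{lem:project}(c), either $K\leq C^BE$, or we can pass to $\mc D[\mc J]$ with error at most $C^BE$. By Step 3, this increases the number of users $n$ for which $a_n$ vanishes on all remaining modes. The process therefore stops after at most $N$ repetitions. The sets it visits do not depend on the plan, and neither do the constants.
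\end{IEEEproof}

We now prove the proposition, taking $\mb x=\mb x^*$. A sample path defines a plan of length $K$ with $B$ segments: each maximal run of one configuration is replaced by its average schedule. The surplus of this plan is at least $-V$, where $V\triangleq\max_k\|\mb Z(k)^-\|$.

Linear programming duality gives $\bs\nu\geq\mb 0$ with
\begin{align}
\label{eqn:dual}
\langle\bs\nu,\mb a(\mb v)\rangle\leq\langle\bs\theta,\mb x^*-\mb v\rangle,\quad\forall\mb v\in\conv\mc S.
\end{align}
Let $G\triangleq K\langle\bs\theta,\mb x^*-\overline{\mb v}\rangle$. Then $\bE[G]\leq\Reg/T$. By \eqref{eqn:dual}, $G\geq-C_\mu V$, and hence $\bE[G^+]\leq C_\mu R$. The only $\mb v\in\conv\mc S$ with $\mb a(\mb v)\geq\mb 0$ and $\langle\bs\theta,\mb x^*-\mb v\rangle\leq0$ is $\mb x^*$. So \eqref{eqn:hoffman} gives $K\|\overline{\mb v}-\mb x^*\|\leq C_\mu(G^++V)$, and therefore $\bE[E]\leq C_\mu R$.

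By Markov's inequality, some sample path has both $B\leq3\Ho$ and $E\leq3C_\mu R$. Applying Lemma~\ref{lem:length} to this path and using $\Ho\geq1$ completes the proof.

\section{Proof of Lemma \ref{lem:plans}}
\label{app:plans}
Fix $\mb x\in\mc X$ and a level $i<\kappa(\mb x)$. For each $n\notin\mc J_i$, some point of $\mc F_i\cap\mc P$ has $a_n>0$. Let $\mb u$ be the mean of these points and $\mb x$. Since $\mb x$ is in the relative interior of $\mc F_i$, both
\begin{align*}
\mb p_i=\mb x+\eta(\mb u-\mb x)\quad\text{and}\quad\mb q_i=\mb x-\eta(\mb u-\mb x)
\end{align*}
lie in $\mc F_i$ for some $\eta\in(0,1/2]$. Moreover, $\mb p_i\geq\mb x/2$ and $\mb p_i\in\mc P$. Only finitely many vertices and levels are needed, so one $\epsilon\in(0,\delta/2]$ satisfies
\begin{align}
\label{eqn:pump}
a_n(\mb p_i)\geq\epsilon,\quad\forall n\notin\mc J_i.
\end{align}
We represent $\mb p_i$ and $\mb q_i$ by modes in $\mc D_i\cap\mc F_i$. The surpluses of users in $\mc J_{i-1}$ then do not move during cycles of level $i$.

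In both constructions, each $\mb q_i$-cycle is matched with an earlier $\mb p_i$-cycle of the same length $\tau$. A completed pair contributes $2\tau\mb a(\mb x)\geq\mb 0$, and a $\mb p_i$-cycle that is still unmatched contributes $\tau\mb a(\mb p_i)\geq\mb 0$. Hence the surplus is nonnegative at the end of every cycle.

(a) Let $\kappa=\kappa(\mb x)$, $h=\lceil(d/s)^{1/\kappa}/\epsilon\rceil$, and $\tau_i=\tau_0(\epsilon h)^i$. Run $h$ copies of $[\mb p_i;\tau_i]$ for $i=0,\ldots,\kappa-1$, followed by $h$ copies of $[\mb q_i;\tau_i]$ for $i=\kappa-1,\ldots,0$. This plan has average $\mb x$ and $O(h)$ segments. Choose $\tau_0$ so that its length is $d$. Then $d\geq h\tau_{\kappa-1}\geq\tau_0(\epsilon h)^\kappa$, which gives $\tau_0\leq s$.

During a cycle of level $0$, the surplus is at least $-\tau_0\geq-s$. At the start of a cycle of level $i\geq1$, all $h$ copies of $[\mb p_{i-1};\tau_{i-1}]$ are unmatched. By \eqref{eqn:pump}, each user outside $\mc J_{i-1}$ has surplus at least $\epsilon h\tau_{i-1}=\tau_i$, so it stays nonnegative during the cycle. The other surpluses do not move.

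(b) Choose $i$ with $\mc J_i=\mc J_{i-1}$, and let $\mb p=\mb p_i$ and $\mb q=\mb q_i$. The surpluses in $\mc J_i$ do not move. At the start of $[\mb p;\tau_j]$ or $[\mb q;\tau_j]$, the first $j-1$ $\mb p$-cycles are unmatched. By \eqref{eqn:pump}, every other user has surplus at least $\epsilon(\tau_1+\dots+\tau_{j-1})\geq\tau_j-s$. It therefore stays at least $-s$ during the cycle.

\section{Proof of Proposition \ref{prop:fair}}
\label{app:fair}
The segments run by SALSA form a plan of length $K$. We split its surplus into the contribution of the reserve and the contribution of each vertex.

The completed reserve cycles contribute at least $2\epsilon W$ to every user. A reserve cycle in progress lowers this by at most $\epsilon(W+1)$. Hence the reserve always contributes at least $\epsilon(W-1)$.

The cycles of a vertex of logarithmic type have lengths
\begin{align*}
\tau_j\leq\epsilon\Lambda_{\mb x}/2=\epsilon\big(\tfrac12\log K+\tau_1+\dots+\tau_{j-1}\big),
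\end{align*}
and the stack returns its $\mb q$-cycles in reverse order. Thus Lemma~\ref{lem:plans}(b) applies with $s=\log K$. For every type, a vertex therefore contributes a nonnegative amount, except during one of its own rounds or stacked cycles. At those times it contributes at least $-s$, where $s$ is the value used in the corresponding round. That round began with $\epsilon(W-1)\geq2A+s$, and $W$ never decreases.

The algorithm starts with reserve cycles, during which the surplus of the plan is at least $-1$. Within a constant time $t_0$, either $\epsilon(W-1)\geq2A$ or the horizon has ended. From then on, the surplus of the plan is at least $2A$. The actual surplus differs from it by at most $2A$, and the $k$-th frame is played at plan time $k$ or later. The claim follows with $k_0=\lceil t_0\rceil+1$.

\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}
Let $\mc G$ be the event that every observed mean satisfies $|\overline\mu_{e,m}(h)-\mu_{e,m}|\leq\sqrt{\log(KT)/h}$. Hoeffding's inequality and a union bound give $\Pr(\mc G^c)\leq2LNM/(KT)$. The loss in mean throughput and $B$ are both $O(K)$ on every sample path, so $\mc G^c$ contributes $O(1)$ to each expectation. We work on $\mc G$, where $\bs\omega\geq\bs\theta$.

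\emph{Rate adaptation.} If link $e$ selects a rate $r_m$ that it has already used $h\geq1$ times, then
\begin{align}
\label{eqn:rate}
\theta_e\leq\omega_e\leq r_m\mu_{e,m}+2r_M\sqrt{\log(KT)/h}.
\end{align}
A rate with gap $\Delta=\theta_e-r_m\mu_{e,m}>0$ is thus used at most $\min\{KT,1+C\log K/\Delta^2\}$ times. The total loss from such rates is $O(\sqrt{K\log K})$, and also $O_\mu(\log K)$.

If a link has been active for $h\geq2M$ slots, some rate was selected with at least $h/(2M)$ earlier uses. Since $\omega_e$ never increases, \eqref{eqn:rate} gives
\begin{align}
\label{eqn:link}
\omega_e-\theta_e\leq C\sqrt{\log K/h}.
\end{align}

\emph{Choice of vertices.} Let $\Delta_{\mb x}\triangleq\langle\bs\theta,\mb x^*-\mb x\rangle$. We claim that whenever Step 1 selects $\mb x$,
\begin{align}
\label{eqn:gap}
\Delta_{\mb x}\leq C\sqrt{\log K/\Lambda_{\mb x}}.
\end{align}
Optimism gives $\Delta_{\mb x}\leq\langle\bs\omega-\bs\theta,\mb x\rangle$. Because $\mb p\geq\mb x/2$, link $e$ has been active for at least $x_e(\Lambda_{\mb x}-\log K)/4-A$ frames. If $\Lambda_{\mb x}/\log K$ exceeds a suitable constant, this number is at least $\max\{2M,c\Lambda_{\mb x}\}$ whenever $x_e>0$, and \eqref{eqn:link} gives \eqref{eqn:gap}. Otherwise, \eqref{eqn:gap} follows from $\Delta_{\mb x}\leq Nr_M$.

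We always have $\log K\leq\Lambda_{\mb x}\leq2K$. Hence, for every type,
\begin{align*}
\Lambda_{\mb x}+d\leq C\min\{\Lambda_{\mb x}^2/\log K,\ \sqrt{K\Lambda_{\mb x}}\}.
\end{align*}
Let $\overline\Lambda_{\mb x}$ be the final value of the counter. Applying \eqref{eqn:gap} at the last round of $\mb x$, if there is one, gives
\begin{align}
\Delta_{\mb x}\overline\Lambda_{\mb x}&=O(\sqrt{K\log K}),\label{eqn:worst}\\
\overline\Lambda_{\mb x}&=O_\mu(\log K)\quad\text{if }\Delta_{\mb x}>0.\label{eqn:inst}
\end{align}

\emph{Reserve.} A reserve cycle starts only if $\epsilon(W-1)<2A+s$. The final reserve time is therefore $\overline W=O(1+s_{\max})$, where $s_{\max}$ is the largest value of $s$ in Step 1. We always have $s_{\max}\leq\max_ib_i$, and $s_{\max}=\log K$ if no vertex has polynomial type. If $\mb x^*$ is unique, then \eqref{eqn:inst} gives $s=O_\mu(\log K)$ at every other vertex. In that case $\overline W=O_\mu(b_\kappa)$ if $\mb x^*$ has polynomial type, and $\overline W=O_\mu(\log K)$ otherwise.

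\emph{Regret.} Once the stack is empty, the total link usage of the plan is
\begin{align*}
\textstyle\overline W\mb p^\circ+\sum_{\mb x\in\mc X}(\overline\Lambda_{\mb x}-\log K)\,\mb x.
\end{align*}
The actual usage differs by $O(1)$. The loss is thus at most the loss from rate adaptation plus $T\sum_{\mb x}\Delta_{\mb x}\overline\Lambda_{\mb x}+O(\overline W+1)$. Together with \eqref{eqn:worst} and \eqref{eqn:inst}, this proves all the regret bounds.

\emph{Handovers.} Only the last iteration can be truncated by $U$. Every other iteration multiplies $W+1$ or one counter $\Lambda_{\mb x}$ by at least $1+\epsilon$. For bounded type this uses $\sqrt{K\Lambda_{\mb x}}\geq\Lambda_{\mb x}/2\geq\epsilon\Lambda_{\mb x}$. There are therefore $O(\log(2+\overline W))$ reserve cycles, and $O(1+\log(\overline\Lambda_{\mb x}/\log K))$ rounds for each $\mb x$. These counts hold on every sample path. A reserve cycle has $O(1)$ segments, and so does a round of bounded or logarithmic type, including its stacked cycle. This gives $B=O(\log K)$ when no vertex has polynomial type.

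Now let $\mb x^*$ be unique. By \eqref{eqn:inst} and $b_i\geq\log K$, every other vertex has $O_\mu(1)$ rounds, each with $O_\mu(1)$ segments. The reserve has $O(\log K)$ segments, and only $O_\mu(\log\log K)$ if $\mb x^*$ does not have polynomial type. It remains to count the segments of $\mb x^*$.
\begin{itemize}
\item For logarithmic type, there are $O(\log K)$.
\item For polynomial type, a round has $O(1+(\Lambda_{\mb x^*}/b_\kappa)^{1/\kappa})$ segments. The counter grows geometrically and is at most $2K$, so the sum is $O(\log K+(K/b_\kappa)^{1/\kappa})$.
\item For bounded type, the first round doubles the counter unless it is truncated. While $\Lambda_{\mb x^*}<K/2$, each later untruncated round at least doubles $\log(\Lambda_{\mb x^*}/\log K)$ or at least halves $\log(K/\Lambda_{\mb x^*})$. After $O(\log\log K)$ rounds we have $\Lambda_{\mb x^*}\geq K/2$, and $O(1)$ further rounds exhaust $U$.
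\end{itemize}

\section{Proof of Proposition \ref{prop:generic}}
\label{app:generic}
Write $y_n(\mb v)=\sum_lv_{l,n}$.

(a) For each nonempty face $\mc F$ of $\conv\mc S$, the set $\mb y(\mc F)-\mathbb R^N_+$ is a full-dimensional polyhedron. Exclude the hyperplanes of its facets. For any $\mb x\in\mc P$, the vector $\bs\lambda$ belongs to $\mb y(\mc F_0)-\mathbb R^N_+$, and hence to its interior. Some $\mb v\in\mc F_0$ then has $a_n(\mb v)>0$ for all $n$. Thus $\mc J_0=\emptyset$ and $\kappa(\mb x)=\infty$.

(b) Every mode is a schedule, so $a_n(\mb v)\in\{-\lambda_n,1-\lambda_n\}$ is never zero. If $\mc J_0\neq\emptyset$, then $\mc D_1=\emptyset$ and the degree is $1$. If $\mc J_0=\emptyset$, the degree is $\infty$. In a plan with nonnegative surplus, the first segment of positive duration must serve all users.

(c) Suppose that $\mb x\in\mc P$ has $\mc J_0\neq\emptyset$. The face $\mc F_0$ of the matching polytope is described by integer lower and upper bounds on the entries, row sums, and column sums of $\mb v$. View $\mb v$ as a circulation that passes from a hub through the APs and the users, and back to the hub. Give each user an additional arc in series, with bounds $[\xi_n,\infty)$.

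By Hoffman's circulation theorem \cite[Theorem 11.2]{schrijver2003}, a feasible circulation exists if and only if, for every node set, the lower bounds on entering arcs sum to at most the upper bounds on leaving arcs. So the existence of $\mb v\in\mc F_0$ with $\mb y(\mb v)\geq\bs\xi$ is equivalent to finitely many inequalities $\xi(\mc U)\leq\rho$, each with $\rho$ an integer. They hold at $\bs\xi=\bs\lambda$. Since $\mc J_0\neq\emptyset$, they do not all hold at $\bs\lambda+\eta\mb 1$ for any $\eta>0$. Hence one of them has $\mc U\neq\emptyset$ and $\lambda(\mc U)=\rho\in\mathbb Z$. Together with (b), this proves the last sentence of (c).

Suppose also that $\mb x$ is a unique optimum. Then it is a mixture of maximal matchings, since adding a link preserves fairness and does not lower throughput. Hence $\sum_ny_n(\mb x)=L$. The tight inequality also holds at $\bs\xi=\mb y(\mb x)$, so $L\leq\lambda(\mc U)+N-|\mc U|$. This is \eqref{eqn:subset}.

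Conversely, assume \eqref{eqn:subset} and let $j=\lambda(\mc U)$. The existence of $\mb p^\circ$ gives $\sum_n\lambda_n<L$, so $1\leq j<L$. By \eqref{eqn:subset}, there are $\xi_n\in[\lambda_n,1]$, $n\notin\mc U$, that sum to $L-j$. Form two blocks: the first $j$ APs with $\mc U$, and the other APs with the other users. Put $v_{l,n}=\lambda_n/j$ in the first block, $v_{l,n}=\xi_n/(L-j)$ in the second, and zero elsewhere. This point is fair and keeps every AP busy.

Let $\theta_e=r_M/2$ within the blocks and $\theta_e=r_M/4$ across them. The optimal points are then the fair points that keep every AP busy and use no link across the blocks. A small perturbation of $\bs\theta$ makes one vertex $\mb x$ of this face the unique optimum. Links unused by $\mb x$ are unused on all of $\mc F_0$. Hence $\sum_{n\in\mc U}a_n\leq0$ on $\mc F_0$, and $\mc U\subseteq\mc J_0$. By (b), $\kappa(\mb x)=1$.

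\section{Proof of Proposition \ref{prop:all}}
\label{app:all}
\emph{The network.} The users form groups $0,\ldots,\kappa$. Group $0$ has one user, group $1$ is $\{f_1,g_1\}$, and group $j\geq2$ is $\{f_j,g_j,o_j\}$. Define $\pi_0=0$ and $\pi_j=(1-\pi_{j-1})/2$, so that $\pi_j\in[1/4,1/2]$ for $j\geq1$. Users $f_j$ and $g_j$ have share $\pi_j$, and all others have share $1/8$.

There are three tiers of APs. Tiers $+$ and $-$ each have one AP per group, linked to the users of that group, except that $f_\kappa$ has no link in tier $+$ and $g_\kappa$ has none in tier $-$. The third tier is a single backup AP linked to every user. Two links conflict in the following cases:
\begin{itemize}
\item they lie in different tiers, or share an AP other than the backup;
\item they lie in tier $+$, in groups $j$ and $j+1$ with $1\leq j<\kappa$, and exactly one of their users is in $\{f_j,o_{j+1}\}$;
\item the same holds in tier $-$, with $g_j$ in place of $f_j$.
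\end{itemize}
The set $\mc S$ consists of the conflict-free sets of links. The backup AP can serve everyone at once, which provides $\mb p^\circ$.

Call a schedule \emph{full} if it uses all $\kappa+1$ APs of tier $+$ or of tier $-$. A full schedule in tier $+$ serves $o_{j+1}$ if and only if it serves $f_j$. Draw one at random, group by group, choosing between $f_j$ and $g_j$ by a fair coin whenever both are allowed. Let $\mb x^+$ be its mean. Every full schedule of the tier has positive probability. For $j<\kappa$, users $f_j$ and $g_j$ are each served with probability $\pi_j$, and $g_\kappa$ is served with probability $2\pi_\kappa$. Define $\mb x^-$ symmetrically, and let $\mb x=(\mb x^++\mb x^-)/2$. This point gives all $f_j$ and $g_j$ exactly their shares, and gives the other users strictly more.

\emph{Unique optimality.} Assign weight $1$ to the links of tiers $\pm$ and weight $1/(2N)$ to the backup links. Then subtract $1/(4N)$ from every link of a user $f_j$ or $g_j$. Let $\bs\theta$ be $r_M/2$ times these weights. The weights before subtraction are maximized exactly on the mixtures of full schedules. The subtracted term is smallest on $\mc P$ exactly when all $f_j$ and $g_j$ receive their shares and no more. Since $\mb x$ meets both conditions, so does every optimum.

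Consider an optimum, and let $\alpha$ be its fraction of time in tier $+$. Let $\phi_j$ and $\gamma_j$ be the usage of the tier-$+$ links of $f_j$ and $g_j$, with $\phi_0=0$. Their tier-$-$ links have usage $\pi_j-\phi_j$ and $\pi_j-\gamma_j$. For $1\leq j<\kappa$, user $o_{j+1}$ receives
\begin{align*}
\phi_j+(\pi_j-\gamma_j)=1-2\pi_{j+1}=\pi_j,
\end{align*}
so $\phi_j=\gamma_j$. The identities $\phi_j+\gamma_j+\phi_{j-1}=\alpha$ now give $\phi_j=\alpha\pi_j$ for $j<\kappa$. In the last group, $\phi_\kappa=0$ and $\gamma_\kappa=\pi_\kappa$. Hence $\pi_\kappa+\alpha\pi_{\kappa-1}=\alpha$, and $\alpha=1/2$. All coordinates are determined, so $\mb x$ is the unique optimum. It remains so under small perturbations of $\bs\theta$.

\emph{The degree.} Let $\mc G_i^{\pm}$ be the set of mixtures of full schedules of tier $\pm$ that serve each of $f_j$ and $g_j$ at rate $\pi_j$ for $1\leq j\leq i$. We show by induction that, for $0\leq i<\kappa$,
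\begin{align*}
\mc D_i\cap\mc F_i=\mc G_i^+\cup\mc G_i^-,\qquad\mc J_i=\{f_j,g_j:j\leq i+1\}.
\end{align*}
These identities imply $\mc D_{i+1}=\mc G_{i+1}^+\cup\mc G_{i+1}^-$.

The point $\mb x^\pm$ is in the relative interior of $\mc G_0^\pm$, and hence of its affine slice $\mc G_i^\pm$. So $\mb x$ is in the relative interior of $\conv(\mc G_i^+\cup\mc G_i^-)$. For $i\geq1$, this set is $\conv\mc D_i$, and the first identity follows. For $i=0$, it is a face of $\conv\mc S$ and therefore equals $\mc F_0$. A mode in this face mixes full schedules of a single tier, because they all serve the user of group $0$ through the same AP. Conversely, all full schedules of one tier share a configuration. This proves the first identity for $i=0$.

On $\mc F_i$, the users $f_j,g_j$ with $j\leq i$ have surplus rate zero. The users $f_{i+1}$ and $g_{i+1}$ together receive $1-\pi_i=2\pi_{i+1}$. All of these users thus belong to $\mc J_i$. To exclude the others, bias the coins in tier $+$ so that $f_j$ is served with probability $\pi_j-\eta$ for $i<j<\kappa$, where $\eta>0$ is small. Average this mixture with its mirror image in tier $-$. The result lies in $\mc F_i\cap\mc P$. It gives $\pi_j+\eta/2$ to both $f_j$ and $g_j$ for $j\geq i+2$, and more than $1/8$ to every user with share $1/8$. This proves the second identity.

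Finally, $\mc G_\kappa^+$ and $\mc G_\kappa^-$ are empty, since each tier lacks a link to $f_\kappa$ or $g_\kappa$. Hence $\mc D_\kappa=\emptyset$ and $\kappa(\mb x)=\kappa$.

\end{document}
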